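\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\bf Oracle Inequalities for Machine Learning Time Series Regressions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the oracle inequalities of Babii, Ghysels, and Striaukas for the sparse-group LASSO with heavy-tailed $\tau$-mixing data. The prediction and the estimation bounds follow together by completing one square. The Fuk-Nagaev inequality on which they rest is also proved in full, by running Chernoff's argument with the Lipschitz function $\log(1+e^z)$ in place of $e^z$. The proof needs no coupling and no concentration inequality for independent sums. The moment conditions, the mixing rates, and the orders of the error bounds and of the failure probability are those of the original theorem.
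\end{abstract}

\section{Introduction}

A nowcast of quarterly output growth may draw on hundreds of monthly and daily series, each entering with several lags, while the target is observed only a few hundred times. These series are serially dependent and may have few finite moments. \citet{bgs22}, henceforth BGS, estimate such regressions with the sparse-group LASSO (sg-LASSO) of \citet{simon13}. Their main result, Theorem 3.1, bounds its prediction and estimation errors for $\tau$-mixing data with polynomial tails and allows the regression to be misspecified; see \citet{bbgs23} for a panel data version.

The existing proof has two layers. The deterministic layer uses a lemma on dual norms and the subdifferential of the penalty. It splits into cases according to the size of the misspecification error to bound the prediction error, and it splits again, along a second cone, to bound the estimation error. The probabilistic layer is an inequality of \citet{fn71} type, imported from \citet[Theorem 3.1]{bgs24}. That result passes to independent blocks through the coupling lemma of \citet{dp04}, after which a tail bound for independent sums is still needed. Its variance term is controlled by a covariance inequality involving quantile functions; cf.\ \citet{dd03}.

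Related work shortens or replaces some of these steps in other settings. \citet{bbgs26} analyze a factor-augmented sg-LASSO with only two cases, completing a square in one of them, but they assume sub-Gaussian errors and a restricted eigenvalue condition on the sample design. \citet{dm16} avoid coupling by a martingale approximation and a Rosenthal inequality. Their bound has a polynomial term in place of the Gaussian term needed here.

This paper simplifies both layers and proves the full theorem from the inequalities of H\"older, Minkowski, Jensen, and Markov. The main observation concerns the function
\[
	h(z)=\log(1+e^z).
\]
The $\tau$-mixing coefficients control only Lipschitz functions, so they cannot be applied to the exponential in Chernoff's argument. The function $h$ is $1$-Lipschitz, and by Jensen's inequality it retains the property of the exponential which that argument uses:
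\begin{equation}\label{eq:jensen}
	\E h(z+W)\leq h\left(z+\log\E e^{W}\right),\qquad z\in\R.
\end{equation}
Dependence and truncation therefore become additive errors in one telescoping sum. In the deterministic layer, we write the restricted eigenvalue condition as an inequality valid on all of $\R^p$. There is then no need to locate the estimation error in a cone, and a single quadratic inequality gives both conclusions.

Several ingredients are borrowed. Blocking goes back to Bernstein, and we use it as in \citet{dp04} and \citet{bgs24}. Treating one summand at a time is Lindeberg's device. Truncating from above and paying for the excess in expectation follows \citet{rio17}. Bounding the difference between the penalties on and off the support by the prediction norm is the idea behind the compatibility factors of \citet{bcw14} and \citet{dhl17}. The entrywise comparison of Gram matrices appears in \citet{vdgb09}, and curvature conditions with a slack measured by the penalty in \citet{nrwy12}. We claim as new only the resulting proof and its use of (\ref{eq:jensen}) in Lemma~\ref{lem:softplus}, for which we know of no earlier source.

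Section~\ref{sec:model} describes the estimator. Section~\ref{sec:oracle} states the assumptions and the theorem, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

\paragraph{Notation:} We write $[p]=\{1,\dots,p\}$, use $\vee$ and $\wedge$ for the maximum and the minimum, and put $z_+=z\vee0$. The $L_q$ norm of a random variable is $\|.\|_q$ and the $\ell_q$ norm of a vector is $|.|_q$. For a matrix, $|.|_\infty$ is the largest absolute value of an entry. The vector $\Delta_J$ is obtained from $\Delta\in\R^p$ by setting the coordinates outside $J\subset[p]$ to zero. On $\R^T$ we use $\langle\mathbf{u},\mathbf{v}\rangle_T=\mathbf{u}^\top\mathbf{v}/T$ and the associated norm $\|.\|_T$. The symbol $\lesssim$ hides a factor that does not depend on $T$, $p$, $\delta$, or the sparsity.

\section{Sparse-group regressions}\label{sec:model}

Consider the projection model
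\[
	y_t=m_t+u_t,\qquad \E[u_tx_{t,j}]=0,\qquad j\in[p],\ t\in\Z.
\]
The signal $m_t$ is approximated by $x_t^\top\beta$ for a nonrandom $\beta\in\R^p$, with no restriction on the approximation error. In mixed frequency applications, $x_t\in\R^p$ collects lags of $y_t$ and weighted sums of high-frequency lags of the predictors. Stacking $t\in[T]$ gives $\mathbf{y}=\mathbf{m}+\mathbf{u}$ and a $T\times p$ design matrix $\X$. Put $\hat\Sigma=\X^\top\X/T$ and $\Sigma=\E\hat\Sigma$.

Given a partition $\mathcal{G}$ of $[p]$ and a weight $\alpha\in[0,1]$, an sg-LASSO estimator $\hat\beta$ is any solution of
\begin{equation}\label{eq:sgl}
	\min_{\theta\in\R^p}\|\mathbf{y}-\X\theta\|_T^2+2\lambda\Omega(\theta),\qquad
	\Omega(\theta)=\alpha|\theta|_1+(1-\alpha)\sum_{G\in\mathcal{G}}|\theta_G|_2.
\end{equation}
Let $G^*$ be the largest group size. Since $|\theta_G|_2\geq|\theta_G|_1/\sqrt{G^*}$,
\begin{equation}\label{eq:g}
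	|\theta|_1\leq g\,\Omega(\theta),\qquad g=\left(\alpha+(1-\alpha)/\sqrt{G^*}\right)^{-1}.
\end{equation}
With $S_0=\{j:\beta_j\neq0\}$ and $\mathcal{G}_0=\{G\in\mathcal{G}:\beta_G\neq0\}$, the penalty is the sum of the seminorms
\[
	\Omega_0(\theta)=\alpha|\theta_{S_0}|_1+(1-\alpha)\sum_{G\in\mathcal{G}_0}|\theta_G|_2,\qquad
	\Omega_1(\theta)=\alpha|\theta_{S_0^c}|_1+(1-\alpha)\sum_{G\notin\mathcal{G}_0}|\theta_G|_2.
\]
The effective sparsity $s_\alpha$ is defined by $\sqrt{s_\alpha}=\alpha\sqrt{|S_0|}+(1-\alpha)\sqrt{|\mathcal{G}_0|}$.

\section{Oracle inequalities for time series regressions}\label{sec:oracle}

\subsection{Dependence and $\tau$-mixing}

For a $\sigma$-algebra $\mathcal{M}$ and an integrable random vector $\xi$, let
\begin{equation}\label{eq:tau}
	\tau(\mathcal{M},\xi)=\E\sup_f\big|\E[f(\xi)|\mathcal{M}]-\E f(\xi)\big|.
\end{equation}
Here $f$ ranges over real functions that are $1$-Lipschitz for $|.|_1$. As in \citet{dp04}, the conditional expectations are computed from a regular conditional distribution. A real process $(\xi_t)_{t\in\Z}$ with $\mathcal{M}_t=\sigma(\xi_s:s\leq t)$ has $\tau$-mixing coefficients
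\[
	\tau_k=\sup_{j\geq1}\frac1j\sup_{t+k\leq t_1<\dots<t_j}\tau\big(\mathcal{M}_t,(\xi_{t_1},\dots,\xi_{t_j})\big),\qquad k\geq1.
\]
They are unchanged when a constant is added to the process, and they are multiplied by $|\rho|$ when the process is multiplied by $\rho$. As the sum of coordinates is $1$-Lipschitz,
\begin{equation}\label{eq:tausum}
	\tau\Big(\mathcal{M}_t,\sum_{s\in I}\xi_s\Big)\leq|I|\tau_k\qquad\text{for every finite }I\subset\{t+k,t+k+1,\dots\}.
\end{equation}

\subsection{Prediction and estimation bounds}

The three assumptions below are those of BGS, with the constants named.

\begin{assumption}[Data]\label{as:data}
	The processes $(u_tx_{t,j})_{t\in\Z}$ and $(x_{t,j}x_{t,l})_{t\in\Z}$ are stationary for all $j,l\in[p]$, and for a constant $K$: (i) $\|u_0\|_q\leq K$ and $\|x_{0,j}\|_r\leq K$, where $r>4$ and $q>2r/(r-2)$; (ii) their $\tau$-mixing coefficients are at most $Kk^{-a}$ and $Kk^{-b}$ respectively, where $a>(\varsigma-1)/(\varsigma-2)$ with $\varsigma=qr/(q+r)$, and $b>(r-2)/(r-4)$.
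\end{assumption}
\noindent The condition on $q$ says that $\varsigma>2$. Tails and persistence enter the rates through
\[
	\kappa=\frac{(a+1)\varsigma-1}{a+\varsigma-1},\qquad\mu=\frac{(b+1)r-2}{r+2(b-1)}.
\]
The second exponent is the first one with $(b,r/2)$ in place of $(a,\varsigma)$.

\begin{assumption}[Restricted eigenvalue]\label{as:re}
	There are constants $\gamma>0$ and $c>1$ such that $\Delta^\top\Sigma\Delta\geq\gamma\sum_{G\in\mathcal{G}_0}|\Delta_G|_2^2$ on the cone $\mathcal{C}(c_0)=\{\Delta:\Omega_1(\Delta)\leq c_0\Omega_0(\Delta)\}$, where $c_0=(c+1)/(c-1)$.
\end{assumption}
\noindent This is a population version of the condition of \citet{brt09}.

\begin{assumption}[Regularization]\label{as:tuning}
	For some $\delta\in(0,1)$,
	\[
		\lambda\geq4cgC\lambda_0,\qquad\lambda_0=\left(\frac{p}{\delta T^{\kappa-1}}\right)^{1/\kappa}\vee\sqrt{\frac{\log(8p/\delta)}{T}},
	\]
	where $C$ is a constant, fixed in the proof, that depends only on $K,q,r,a,b$.
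\end{assumption}
\noindent BGS write this assumption as $\lambda\sim\lambda_0$. Their proof, in its equation (A.2), takes the ratio $\lambda/\lambda_0$ to be a sufficiently large multiple of $c(\alpha+(1-\alpha)\sqrt{G^*})$, which is at least $cg$, and it treats $G^*$ as a constant. Remark~\ref{rem:constant} shows that such a convention is necessary.

\begin{theorem}\label{thm:main}
	Let Assumptions~\ref{as:data}, \ref{as:re}, and \ref{as:tuning} hold, and put
	\[
		R=2\lambda\sqrt{s_\alpha/\gamma}+\|\mathbf{m}-\X\beta\|_T,\qquad B=64c^2g^2C/\gamma.
	\]
	Then
	\[
		\|\X(\hat\beta-\beta)\|_T\leq2R\qquad\text{and}\qquad\Omega(\hat\beta-\beta)\leq cR^2/\lambda
	\]
	with probability at least $1-\delta-p^2\big\{T^{1-\mu}(Bs_\alpha)^\mu+8\exp\big(-T/(Bs_\alpha)^2\big)\big\}$, where the term in braces is zero if $s_\alpha=0$.
\end{theorem}

\noindent Expanding $R^2$ gives Theorem 3.1 of BGS in its original form.

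\begin{corollary}\label{cor:bgs}
	Under the same assumptions, with $g$ bounded, there is $c'>0$ such that with probability at least $1-\delta-O\big(p^2(T^{1-\mu}s_\alpha^\mu+\exp(-c'T/s_\alpha^2))\big)$,
	\begin{align*}
		\|\X(\hat\beta-\beta)\|_T^2&\lesssim s_\alpha\lambda^2+\|\mathbf{m}-\X\beta\|_T^2,\\
		\Omega(\hat\beta-\beta)&\lesssim s_\alpha\lambda+\lambda^{-1}\|\mathbf{m}-\X\beta\|_T^2+\sqrt{s_\alpha}\|\mathbf{m}-\X\beta\|_T.
	\end{align*}
\end{corollary}

\begin{remark}
	We have $g\leq\sqrt{G^*}\wedge\alpha^{-1}$. The corollary thus covers every $\alpha\in[0,1]$ when the groups have bounded size, as in BGS, and also groups of any size when $\alpha$ is bounded away from zero. The proof uses the restricted eigenvalue inequality only on $\mathcal{C}(c_0)$, where it is assumed. The original argument for the estimation error applies it on the larger cone $\mathcal{C}(2c_0)$.
\end{remark}

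\begin{remark}\label{rem:constant}
	Let all $u_t$ and $x_{t,j}$ be independent standard normal, and take $\mathbf{m}=0$, $\beta=0$, $\alpha=0$, a single group, $\delta=1/2$, and $\lambda=\rho\lambda_0$. The estimation bound then asserts that $\hat\beta=0$ with probability at least $1/2$. This event requires $|\X^\top\mathbf{u}/T|_2\leq\lambda$, whose probability tends to $\Pr(\chi_p^2\leq\rho^2\log(16p))$ as $T\to\infty$. The limit is below $1/2$ when $\rho$ is small, and for any given $\rho$ when $p=G^*$ is large. Hence the constant in $\lambda\sim\lambda_0$ must be large enough and, in general, must depend on the group size.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The sg-LASSO oracle inequalities for heavy-tailed time series reduce to two elementary facts. The first is a bound on the change in the penalty that holds in every direction and turns the definition of the estimator into a quadratic inequality. The second is that $\log(1+e^z)$ is both Lipschitz in $z$ and concave in $e^z$, so that Chernoff's argument can be run on the dependent data themselves.

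\begin{thebibliography}{99}

\bibitem[Babii, Ball, Ghysels, and Striaukas(2023)]{bbgs23}
Babii, A., R.~T. Ball, E. Ghysels, and J. Striaukas (2023): ``Machine learning panel data regressions with heavy-tailed dependent data: Theory and application,'' \emph{Journal of Econometrics}, 237(2), 105315.

\bibitem[Babii, Barbaglia, Ghysels, and Striaukas(2026)]{bbgs26}
Babii, A., L. Barbaglia, E. Ghysels, and J. Striaukas (2026): ``Factor-augmented machine learning panel regressions,'' arXiv:2607.06368.

\bibitem[Babii, Ghysels, and Striaukas(2022)]{bgs22}
Babii, A., E. Ghysels, and J. Striaukas (2022): ``Machine learning time series regressions with an application to nowcasting,'' \emph{Journal of Business \& Economic Statistics}, 40(3), 1094--1106. Numbering follows arXiv:2005.14057.

\bibitem[Babii, Ghysels, and Striaukas(2024)]{bgs24}
Babii, A., E. Ghysels, and J. Striaukas (2024): ``High-dimensional Granger causality tests with an application to VIX and news,'' \emph{Journal of Financial Econometrics}, 22(3), 605--635. Numbering follows arXiv:1912.06307.

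\bibitem[Belloni, Chernozhukov, and Wang(2014)]{bcw14}
Belloni, A., V. Chernozhukov, and L. Wang (2014): ``Pivotal estimation via square-root Lasso in nonparametric regression,'' \emph{Annals of Statistics}, 42(2), 757--788.

\bibitem[Bickel, Ritov, and Tsybakov(2009)]{brt09}
Bickel, P.~J., Y. Ritov, and A.~B. Tsybakov (2009): ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Annals of Statistics}, 37(4), 1705--1732.

\bibitem[Dalalyan, Hebiri, and Lederer(2017)]{dhl17}
Dalalyan, A.~S., M. Hebiri, and J. Lederer (2017): ``On the prediction performance of the Lasso,'' \emph{Bernoulli}, 23(1), 552--581.

\bibitem[Dedecker and Doukhan(2003)]{dd03}
Dedecker, J., and P. Doukhan (2003): ``A new covariance inequality and applications,'' \emph{Stochastic Processes and their Applications}, 106(1), 63--80.

\bibitem[Dedecker and Merlev\`ede(2016)]{dm16}
Dedecker, J., and F. Merlev\`ede (2016): ``A deviation bound for $\alpha$-dependent sequences with applications to intermittent maps,'' arXiv:1601.05567.

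\bibitem[Dedecker and Prieur(2004)]{dp04}
Dedecker, J., and C. Prieur (2004): ``Coupling for $\tau$-dependent sequences and applications,'' \emph{Journal of Theoretical Probability}, 17(4), 861--885.

\bibitem[Fuk and Nagaev(1971)]{fn71}
Fuk, D.~Kh., and S.~V. Nagaev (1971): ``Probability inequalities for sums of independent random variables,'' \emph{Theory of Probability and its Applications}, 16(4), 643--660.

\bibitem[Negahban, Ravikumar, Wainwright, and Yu(2012)]{nrwy12}
Negahban, S.~N., P. Ravikumar, M.~J. Wainwright, and B. Yu (2012): ``A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers,'' \emph{Statistical Science}, 27(4), 538--557.

\bibitem[Rio(2017)]{rio17}
Rio, E. (2017): ``About the constants in the Fuk-Nagaev inequalities,'' \emph{Electronic Communications in Probability}, 22, 1--12.

\bibitem[Simon, Friedman, Hastie, and Tibshirani(2013)]{simon13}
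Simon, N., J. Friedman, T. Hastie, and R. Tibshirani (2013): ``A sparse-group Lasso,'' \emph{Journal of Computational and Graphical Statistics}, 22(2), 231--245.

\bibitem[van de Geer and B\"uhlmann(2009)]{vdgb09}
van de Geer, S.~A., and P. B\"uhlmann (2009): ``On the conditions used to prove oracle results for the Lasso,'' \emph{Electronic Journal of Statistics}, 3, 1360--1392.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{center}
	{\LARGE\textbf{APPENDIX}}
\end{center}

\section{Proof of the main result}

\begin{lemma}\label{lem:penalty}
	Under Assumption~\ref{as:re}, for every $\Delta\in\R^p$,
	\[
		\Omega(\beta)-\Omega(\beta+\Delta)+c^{-1}\Omega(\Delta)\leq2\sqrt{s_\alpha\Delta^\top\Sigma\Delta/\gamma}.
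	\]
\end{lemma}
\begin{proof}
	Since $\Omega=\Omega_0+\Omega_1$ and $\Omega_1(\beta)=0$, the triangle inequality bounds the left side by $(1+c^{-1})\Omega_0(\Delta)-(1-c^{-1})\Omega_1(\Delta)$. This is negative outside $\mathcal{C}(c_0)$. On $\mathcal{C}(c_0)$ it is at most
	\[
		2\Omega_0(\Delta)\leq2\sqrt{s_\alpha}\Big(\sum_{G\in\mathcal{G}_0}|\Delta_G|_2^2\Big)^{1/2}\leq2\sqrt{s_\alpha\Delta^\top\Sigma\Delta/\gamma},
	\]
	by the Cauchy-Schwarz inequality, the inclusion $S_0\subset\bigcup_{G\in\mathcal{G}_0}G$, and Assumption~\ref{as:re}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Put $\Delta=\hat\beta-\beta$ and suppose that
	\begin{equation}\label{eq:event}
		g|\X^\top\mathbf{u}/T|_\infty\leq\frac{\lambda}{4c}\qquad\text{and}\qquad g^2s_\alpha|\hat\Sigma-\Sigma|_\infty\leq\frac{\gamma}{64c^2}.
	\end{equation}
	By (\ref{eq:g}), $\Delta^\top\Sigma\Delta\leq\|\X\Delta\|_T^2+g^2|\hat\Sigma-\Sigma|_\infty\Omega^2(\Delta)$. Lemma~\ref{lem:penalty} and the subadditivity of the square root therefore give
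	\[
		\Omega(\beta)-\Omega(\hat\beta)\leq2\sqrt{s_\alpha/\gamma}\,\|\X\Delta\|_T-\frac{3}{4c}\Omega(\Delta).
	\]
	By (\ref{eq:g}) again, $\langle\mathbf{u},\X\Delta\rangle_T\leq\lambda\Omega(\Delta)/(4c)$. Comparing the values of the objective (\ref{eq:sgl}) at $\hat\beta$ and at $\beta$, we get
	\begin{align*}
		\|\X\Delta\|_T^2&\leq2\langle\mathbf{m}-\X\beta,\X\Delta\rangle_T+2\langle\mathbf{u},\X\Delta\rangle_T+2\lambda\{\Omega(\beta)-\Omega(\hat\beta)\}\\
		&\leq2R\|\X\Delta\|_T-\frac{\lambda}{c}\Omega(\Delta).
	\end{align*}
	Equivalently,
	\[
		\big(\|\X\Delta\|_T-R\big)^2+\frac{\lambda}{c}\Omega(\Delta)\leq R^2,
	\]
	which contains both claimed bounds.

	It remains to bound the probability that (\ref{eq:event}) fails. By stationarity and H\"older's inequality, $\|u_tx_{t,j}\|_\varsigma\leq K^2$ and $\|x_{t,j}x_{t,l}-\Sigma_{j,l}\|_{r/2}\leq2K^2$. Theorem~\ref{thm:fn} below thus applies to these centered processes, with exponents $\kappa$ and $\mu$ respectively. Let $C$ be the larger of the two constants it provides.

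	For the $p$ processes of the first kind, take $v=T\lambda_0$, so that $Tv^{-\kappa}\vee8e^{-v^2/T}\leq\delta/p$. By the union bound and Assumption~\ref{as:tuning}, the first inequality in (\ref{eq:event}) fails with probability at most $\delta$. The second is trivial if $s_\alpha=0$. Otherwise, taking $v=T/(Bs_\alpha)$ for the $p^2$ processes of the second kind shows that it fails with probability at most $p^2\{T^{1-\mu}(Bs_\alpha)^\mu+8\exp(-T/(Bs_\alpha)^2)\}$.
\end{proof}

\section{Fuk-Nagaev inequality without coupling}

\begin{lemma}\label{lem:softplus}
	Let $\mathcal{F}_0\subset\dots\subset\mathcal{F}_n$ be $\sigma$-algebras, and let $W_i$ be integrable and $\mathcal{F}_i$-measurable for $i\in[n]$. For $L>0$, put $\psi_i=\log\E e^{W_i\wedge L}$. Then
	\[
		\E\Big(\sum_{i=1}^n(W_i-\psi_i)-2L\Big)_+\leq e^{-2L}+\sum_{i=1}^n\big\{\E(W_i-L)_++\tau(\mathcal{F}_{i-1},W_i)\big\}.
	\]
\end{lemma}
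\begin{proof}
	The function $h(z)=\log(1+e^z)$ is $1$-Lipschitz, so for every $z\in\R$,
	\[
		\E h(z+W_i-\psi_i)\leq\E\log\big(1+e^{z-\psi_i}e^{W_i\wedge L}\big)+\E(W_i-L)_+\leq h(z)+\E(W_i-L)_+,
	\]
	where the second step is Jensen's inequality. Let $D_i$ be the supremum in definition (\ref{eq:tau}) of $\tau(\mathcal{F}_{i-1},W_i)$. Replacing the law of $W_i$ on the left by its conditional law given $\mathcal{F}_{i-1}$ costs at most $D_i$, simultaneously for all $z$. We may therefore substitute an $\mathcal{F}_{i-1}$-measurable variable for $z$. With $Z_i=-2L+\sum_{j\leq i}(W_j-\psi_j)$, this gives
	\[
		\E[h(Z_i)|\mathcal{F}_{i-1}]\leq h(Z_{i-1})+\E(W_i-L)_++D_i.
	\]
	Take expectations, sum over $i$, and use $z_+\leq h(z)\leq e^z$.
\end{proof}

The next inequality is due to \citet[Theorem 3.1 and equation (4)]{bgs24}. We derive it from the lemma.

\begin{theorem}\label{thm:fn}
	Let $(\xi_t)_{t\in\Z}$ be a centered real process with $\sup_t\|\xi_t\|_\varsigma\leq M$ and $\tau_k\leq Mk^{-a}$ for $k\geq1$, where $\varsigma>2$ and $a>(\varsigma-1)/(\varsigma-2)$. Put $\kappa=((a+1)\varsigma-1)/(a+\varsigma-1)$. There is a constant $C$, depending only on $M,a,\varsigma$, such that for all $T\geq1$ and $v>0$,
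	\[
		\Pr\bigg(\Big|\sum_{t=1}^T\xi_t\Big|>Cv\bigg)\leq Tv^{-\kappa}\vee8e^{-v^2/T}.
	\]
\end{theorem}
\begin{proof}
	Rescale so that $M=1$. In this proof, $\lesssim$ hides factors depending only on $a$ and $\varsigma$. Denote the right side by $\epsilon$. We may assume that $\epsilon<1$, and hence that $v>1$. Put
	\[
		L=\tfrac12\log(8/\epsilon),\qquad\ell=\lceil v^{(\kappa-1)/a}\rceil.
	\]
	Then $1\leq L\leq v^2/T$ and $\ell^{-a}\leq v^{1-\kappa}$. Also $\ell^{\varsigma-1}\lesssim v^{\varsigma-\kappa}$, because $(\kappa-1)(\varsigma-1)/a=\varsigma-\kappa$.

	The autocovariances are summable. Indeed, let $\eta=\E[\xi_{t+k}|\mathcal{M}_t]$ and $\nu=(\varsigma-2)/(\varsigma-1)$. We have $\|\eta\|_\varsigma\leq1$, $\|\eta\|_1\leq\tau_k$, and $1/\varsigma+(1-\nu)/\varsigma+\nu=1$, so H\"older's inequality gives
	\begin{equation}\label{eq:cov}
		|\E[\xi_t\xi_{t+k}]|=|\E[\xi_t\eta]|\leq\|\xi_t\|_\varsigma\|\eta\|_\varsigma^{1-\nu}\|\eta\|_1^\nu\leq k^{-a\nu},\qquad\text{where }a\nu>1.
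	\end{equation}

	Cut $[T]$ into consecutive intervals of length $\ell$, the last one possibly shorter. Let $I_1,\dots,I_n$ be either the odd-numbered or the even-numbered intervals. Put $W_i=(L/v)\sum_{t\in I_i}\xi_t$ and $\mathcal{F}_i=\mathcal{M}_{\max I_i}$, with $\mathcal{F}_0$ trivial. By (\ref{eq:tausum}), Minkowski's inequality, and (\ref{eq:cov}), respectively,
	\begin{align*}
		\sum_i\tau(\mathcal{F}_{i-1},W_i)&\leq(L/v)T\ell^{-a}\leq L\epsilon,\\
		\sum_i\E|W_i|^\varsigma&\leq(L/v)^\varsigma T\ell^{\varsigma-1}\lesssim L^\varsigma\epsilon,\\
		\sum_i\E W_i^2&\lesssim(L/v)^2T\leq L.
	\end{align*}
	For all $w\in\R$,
	\[
		(w-L)_+\leq L^{1-\varsigma}|w|^\varsigma\qquad\text{and}\qquad e^{w\wedge L}\leq1+w+w^2+e^L|w|^\varsigma.
	\]
	The second inequality holds because $e^w\leq1+w+w^2$ for $w\leq1$, while $|w|^\varsigma>1$ for $w>1$. Using $\E W_i=0$, $\log(1+z)\leq z$, and $\epsilon=8e^{-2L}$, we obtain
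	\[
		\sum_i\E(W_i-L)_+\lesssim L\epsilon\qquad\text{and}\qquad\sum_i\psi_i\lesssim L+L^\varsigma e^{-L}\lesssim L.
	\]
	Since also $e^{-2L}\leq L\epsilon$, Lemma~\ref{lem:softplus} yields $\E(\sum_iW_i-AL)_+\leq AL\epsilon$ for some $A>0$ depending only on $a$ and $\varsigma$. By Markov's inequality,
	\[
		\Pr\Big(\sum_i\sum_{t\in I_i}\xi_t>5Av\Big)=\Pr\Big(\sum_iW_i-AL>4AL\Big)\leq\frac{\epsilon}{4}.
	\]
	Adding this bound over the two families of intervals and the two processes $\pm\xi_t$ proves the theorem with $C=10AM$ on the original scale.
\end{proof}

\end{document}
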